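\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\Aa}{{\mathcal{A}}}
\newcommand{\Hh}{{\mathcal{H}}}
\def\dt{\,{\rm d}t}
\def\leq{\leqslant}
\def\geq{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}
\title{A Short Proof of Existence, Uniqueness and Exponential Convergence in a UAV Time-Coordination Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aramyan, Manucharyan, Poghosyan, Bakaryan and Hovakimyan model the time
coordination of Unmanned Aerial Vehicles (UAVs) as a discounted game with
bounds on pace and acceleration. Their main theorem concerns a fully
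connected network with ideal path following. It states that, for a suitable
discount rate, the game has a unique Nash equilibrium, which converges
exponentially. In this paper, we give a short, self-contained proof. As in the
original argument, control effort has positive weight and the nominal pace
lies strictly within the bounds. We first choose a damped oscillator slow
enough to respect the bounds, and then write down a discount rate for which
it generates the equilibrium. One exact derivative replaces the fourth-order
Euler--Lagrange system, its three cases and the asymptotic analysis of its
coefficients. The proof gives uniqueness among all constrained strategies,
and it yields an explicit range of valid discount rates.
\end{abstract}

\section{Introduction}
Many missions require several Unmanned Aerial Vehicles (UAVs) to reach their
destinations at the same moment. Cooperative path following \cite{Kaminer}
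approaches this task by fixing the paths in advance and giving each vehicle an
adjustable clock, called its virtual time. The mission is coordinated once
the clocks agree and run at unit rate.

Aramyan et al.\ \cite{Aramyan} let each vehicle choose its clock so as to
minimize its own discounted cost, under bounds on the first two derivatives.
Their main result \cite[Theorem~4]{Aramyan} assumes full connectivity and
ideal path following. It asserts that some discount rate $\alpha$ yields a
unique Nash equilibrium, and that this equilibrium converges exponentially.
The proof derives coupled fourth-order Euler--Lagrange equations with
transversality conditions and solves a characteristic quartic. It then solves
an inhomogeneous equation in each of three cases and estimates the resulting
coefficients as $\alpha\to\infty$. We know of no other proof. The later paper
\cite{Poghosyan} studies the convergence of a discrete-time predictive scheme,
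and the explicit equilibria of \cite{Jond} concern a finite-horizon
double-integrator game without these bounds.

In this paper, we reverse the order of the choices. The free parameter is the
stiffness $p$ of a scalar damped oscillator, and both the damping and the
discount rate are explicit functions of $p$. An energy inequality shows that
the constraints hold for small $p$, and an exact derivative gives the Nash
property. No characteristic roots need to be computed. The argument also
supplies a step that is not written out in \cite{Aramyan}, where uniqueness is
argued for the unconstrained game only: it excludes further equilibria at
which constraints are active.

Two ideas are taken from \cite{Aramyan}: strong discounting makes the
constraints inactive, and all differences between clocks are multiples of one
scalar function. Choosing a feedback first and a cost afterwards is the
inverse optimality viewpoint of Kalman \cite{Kalman}. Our exact derivative is
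an instance of the Riccati verification argument of linear-quadratic control
\cite{AM}. The uniqueness step is Rosen's monotonicity argument \cite{Rosen},
which was extended to infinite-horizon games in \cite{CH}. Our contribution is
the explicit parametrization and the resulting short proof. No result of these
works is assumed.

Section~\ref{sec:prelim} recalls the game. Section~\ref{sec:main} proves the
properties of the oscillator (Proposition~\ref{prop}) and the main result
(Theorem~\ref{thm}). It then states a complement on the choice of $\alpha$
(Corollary~\ref{cor}), which is proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}
We describe the part of the model of \cite{Aramyan} on which the theorem
depends.

\subsection{Time Coordination}
Each of $N$ UAVs has a planned trajectory $x_{d,i}$. At time $t$, UAV $i$
tracks the point $x_{d,i}(\gamma_i(t))$, where $\gamma_i$ is its \emph{virtual
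time}. The objectives are \textbf{time coordination}, $\gamma_i=\gamma_j$ for
all $i,j$, and the \textbf{nominal pace}, $\dot\gamma_i=1$ for all $i$.

The physical limits of the vehicle are expressed by
\begin{equation}\label{eq:bounds}
0\leq\dot\gamma_i\leq V_1^i,\qquad |\ddot\gamma_i|\leq V_2^i
\quad\text{a.e. on }(0,\infty).
\end{equation}
Planned speeds and accelerations lie strictly within the capabilities of the
vehicle \cite[(1), (2)]{Aramyan}. Accordingly, throughout the paper,
\begin{equation}\label{eq:margin}
V_1^i>1,\qquad V_2^i>0,\qquad i=1,\dots,N.
\end{equation}

\subsection{Problem Formulation}
We work in the ideal setting of \cite{Aramyan}.

\begin{hyp}\label{hyp:1}
Every UAV communicates with every other UAV.
\end{hyp}
\begin{hyp}\label{hyp:2}
Path following is exact, so no tracking error enters the game.
\end{hyp}

For $\alpha>0$, let $\Hh_\alpha$ be the space of $h\in H^2_{loc}((0,\infty))$
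with
\[
\int_0^\infty e^{-\alpha t}\big(h^2+\dot h^2+\ddot h^2\big)\dt<\infty .
\]
For such $h$, both $h$ and $\dot h$ are absolutely continuous on every
interval $[0,T]$. Given initial values $\gamma_i^0\geq0$, define the convex
sets
\begin{align*}
\Aa_i^0&:=\{\gamma_i\in\Hh_\alpha:\ \gamma_i(0)=\gamma_i^0,\ \dot\gamma_i(0)=1\},\\
\Aa_i^{2,\alpha}&:=\{\gamma_i\in\Aa_i^0:\ \gamma_i\text{ satisfies \eqref{eq:bounds}}\}.
\end{align*}

\begin{problem}\label{prob}
Fix weights $w_1,w_2,w_3\geq0$ with sum $1$. Given the virtual times
$\gamma_{-i}$ of the others, UAV $i$ chooses $\gamma_i\in\Aa_i^{2,\alpha}$ to
minimize
\begin{multline*}
J_i(\gamma_i,\gamma_{-i})=\int_0^\infty e^{-\alpha t}\Big(w_1(\dot\gamma_i-1)^2\\
+\frac{w_2}{N}\sum_{j=1}^N(\gamma_i-\gamma_j)^2+w_3\ddot\gamma_i^2\Big)\dt .
\end{multline*}
\end{problem}

\begin{definition}
A solution, or \emph{Nash equilibrium}, of Problem~\ref{prob} is a profile
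$\gamma^*\in\prod_i\Aa_i^{2,\alpha}$ such that
$J_i(\gamma_i^*,\gamma_{-i}^*)\leq J_i(\gamma_i,\gamma_{-i}^*)$ for every $i$
and every $\gamma_i\in\Aa_i^{2,\alpha}$.
\end{definition}

A bar denotes the average over the UAVs, as in
$\bar\gamma=\frac1N\sum_j\gamma_j$. We also write
\[
m:=\frac1N\sum_{j=1}^N\gamma_j^0,\quad d_i:=\gamma_i^0-m,\quad
\rho_i:=\min\{1,V_1^i-1\}.
\]
Thus $\sum_i d_i=0$, and $\rho_i>0$ by \eqref{eq:margin}.

\section{Main Approach}\label{sec:main}
In this section, we construct one scalar function and show that it generates
the equilibrium of the whole system. We then discuss which discount rates can
be used.

\subsection{Existence, Uniqueness and Exponential Convergence}
The three parts of the next result will give, in order, convergence,
feasibility and optimality.

\begin{proposition}\label{prop}
Let $a\geq0$, $b>0$ and $0<p<\sqrt b$. Define the positive numbers
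\begin{equation}\label{eq:param}
s:=\sqrt{a+p+\frac bp},\quad q:=\frac{a+2p}{s},\quad
\alpha:=\frac{b/p-p}{s},
\end{equation}
and let $f$ solve
\begin{equation}\label{eq:osc}
\ddot f+q\dot f+pf=0,\qquad f(0)=1,\quad \dot f(0)=0.
\end{equation}
Then:
\begin{itemize}
\item[(i)] $f$, $\dot f$ and $\ddot f$ decay exponentially as $t\to\infty$;
\item[(ii)] $|\dot f|\leq\sqrt p$ and $|\ddot f|\leq p$ on $[0,\infty)$;
\item[(iii)] every $h\in\Hh_\alpha$ with $h(0)=\dot h(0)=0$ satisfies
\begin{equation}\label{eq:orth}
\int_0^\infty e^{-\alpha t}\big(\ddot f\ddot h+a\dot f\dot h+bfh\big)\dt=0 .
\end{equation}
\end{itemize}
\end{proposition}

\begin{IEEEproof}
(i) Since $p,q>0$, both roots of $\lambda^2+q\lambda+p$ have negative real
part.

(ii) Differentiating \eqref{eq:osc} gives $\dddot f=-q\ddot f-p\dot f$. Hence
$\ddot f^2+p\dot f^2$ has derivative $-2q\ddot f^2\leq0$, and it never exceeds
its initial value $p^2$.

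(iii) By \eqref{eq:param},
\begin{equation}\label{eq:rel}
\alpha+q=s,\qquad sq=a+2p,\qquad p(p+\alpha s)=b .
\end{equation}
Put $g:=p(\dot f+sf)$. From \eqref{eq:osc} and \eqref{eq:rel},
\begin{align*}
\dddot f-\alpha\ddot f&=-s\ddot f-p\dot f=(sq-p)\dot f+spf=a\dot f+g,\\
\alpha g-\dot g&=p(-\ddot f-q\dot f+\alpha sf)=p(p+\alpha s)f=bf .
\end{align*}
Therefore $\Phi:=e^{-\alpha t}(\ddot f\dot h-gh)$ satisfies, almost
everywhere,
\begin{align*}
\dot\Phi&=e^{-\alpha t}\big(\ddot f\ddot h+(\dddot f-\alpha\ddot f-g)\dot h
+(\alpha g-\dot g)h\big)\\
&=e^{-\alpha t}\big(\ddot f\ddot h+a\dot f\dot h+bfh\big).
\end{align*}
Since $f,h\in\Hh_\alpha$, the Cauchy--Schwarz inequality shows that $\Phi$ and
$\dot\Phi$ are integrable on $(0,\infty)$. So $\Phi$ has a limit at infinity,
and this limit is $0$. As $\Phi(0)=0$, we obtain \eqref{eq:orth}.
\end{IEEEproof}

We can now prove the main theorem of \cite{Aramyan}.

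\begin{theorem}\label{thm}
Let $w_3>0$, and suppose that Assumptions \ref{hyp:1}--\ref{hyp:2} and
\eqref{eq:margin} hold. For every initial condition
$(\gamma_1^0,\dots,\gamma_N^0)$ there is $\alpha>0$ for which
Problem~\ref{prob} has exactly one solution $\gamma^*$. Moreover, there are
$C,\kappa>0$ such that
\begin{equation}\label{eq:conv}
|\gamma_i^*(t)-t-c_i|+|\dot\gamma_i^*(t)-1|+|\ddot\gamma_i^*(t)|
\leq Ce^{-\kappa t}
\end{equation}
for all $i$ and all $t\geq0$. Here $c_i=m$ if $w_2>0$, and $c_i=\gamma_i^0$ in
the uncoupled case $w_2=0$.
\end{theorem}

\begin{IEEEproof}
\emph{Construction.} Let $a:=w_1/w_3$ and $b:=w_2/w_3$. If $b>0$, choose
$p\in(0,\sqrt b)$ so small that
\begin{equation}\label{eq:small}
|d_i|\sqrt p\leq\rho_i,\qquad |d_i|\,p\leq V_2^i,\qquad i=1,\dots,N,
\end{equation}
and take $\alpha$ and $f$ from Proposition~\ref{prop}. Define
\begin{equation}\label{eq:eq}
\gamma_i^*(t):=t+m+d_if(t).
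\end{equation}
Part (i) gives \eqref{eq:conv}, and part (ii) with \eqref{eq:small} gives
$\gamma_i^*\in\Aa_i^{2,\alpha}$. If $b=0$, take any $\alpha>0$ and use
$f\equiv1$ in \eqref{eq:eq}. Then admissibility, \eqref{eq:conv} and
\eqref{eq:orth} are immediate.

\emph{Nash property.} For a profile $\gamma\in\Hh_\alpha^N$, a function
$h\in\Hh_\alpha$ and $\varepsilon\in\mathbb R$, expanding the squares gives
\begin{equation}\label{eq:expand}
J_i(\gamma_i+\varepsilon h,\gamma_{-i})
=J_i(\gamma)+2\varepsilon D_i(\gamma;h)+\varepsilon^2Q(h),
\end{equation}
where
\begin{align*}
D_i(\gamma;h)&:=\int_0^\infty e^{-\alpha t}\big(w_1(\dot\gamma_i-1)\dot h\\
&\qquad\qquad+w_2(\gamma_i-\bar\gamma)h+w_3\ddot\gamma_i\ddot h\big)\dt,\\
Q(h)&:=\int_0^\infty e^{-\alpha t}
\big(w_1\dot h^2+\tfrac{N-1}{N}w_2h^2+w_3\ddot h^2\big)\dt .
\end{align*}
Since $\sum_jd_j=0$, we have $\gamma_i^*-\bar\gamma^*=d_if$. Also
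$\dot\gamma_i^*-1=d_i\dot f$ and $\ddot\gamma_i^*=d_i\ddot f$. Hence
$D_i(\gamma^*;h)$ is $w_3d_i$ times the integral in \eqref{eq:orth}, and
\begin{equation}\label{eq:stat}
D_i(\gamma^*;h)=0\quad\text{whenever }h(0)=\dot h(0)=0 .
\end{equation}
Every admissible strategy of UAV $i$ equals $\gamma_i^*+h$ for such an $h$. By
\eqref{eq:expand}, switching to it changes the cost by $Q(h)\geq0$. So
$\gamma^*$ is a Nash equilibrium.

\emph{Uniqueness.} Let $\gamma$ be any Nash equilibrium, and put
$h_i:=\gamma_i-\gamma_i^*$. By convexity, $\gamma_i-\varepsilon h_i$ is
admissible for $0<\varepsilon\leq1$. Thus \eqref{eq:expand} gives
$2D_i(\gamma;h_i)\leq\varepsilon Q(h_i)$, and letting $\varepsilon\to0$ yields
$D_i(\gamma;h_i)\leq0$. Subtract $D_i(\gamma^*;h_i)=0$ and sum over $i$.
Because $\sum_i(h_i-\bar h)h_i=\sum_i(h_i-\bar h)^2$, the result is
\[
\int_0^\infty e^{-\alpha t}\sum_{i=1}^N
\big(w_1\dot h_i^2+w_2(h_i-\bar h)^2+w_3\ddot h_i^2\big)\dt\leq0 .
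\]
As $w_3>0$, each $\ddot h_i$ vanishes almost everywhere. Together with
$h_i(0)=\dot h_i(0)=0$, this gives $\gamma=\gamma^*$.
\end{IEEEproof}

\begin{remark}
The weights in \cite[Theorem~4]{Aramyan} satisfy either
$W:=w_1^2-4w_2w_3<0$, or $W\geq0$ and $w_1=w_3O(\alpha)$. Theorem~\ref{thm}
asks only for $w_3>0$, which the original proof also assumes through
\cite[Proposition~3]{Aramyan}. Nothing is lost by this. If $w_3=0$, the two
alternatives leave only $(w_1,w_2,w_3)=(0,1,0)$, for which uniqueness is false:
with equal initial values, every admissible profile with
$\gamma_1=\dots=\gamma_N$ has zero cost. The margins \eqref{eq:margin} are
likewise used in \cite{Aramyan}, at the step where a small perturbation of the
nominal pace is concluded to be admissible.
\end{remark}

\subsection{Choice of the Discount Rate}
The proof of the main theorem is complete. The same formulas also cover a
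discount rate that is prescribed in advance.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm}, let $w_2>0$, $a=w_1/w_3$ and
$b=w_2/w_3$. Every $\alpha>0$ is given by \eqref{eq:param} for some
$p\in(0,\sqrt b)$. The corresponding profile \eqref{eq:eq} satisfies
\eqref{eq:conv} and is the unique Nash equilibrium of the unconstrained game,
whose strategy sets are $\Aa_i^0$. It is also the unique solution of
Problem~\ref{prob} whenever
\begin{equation}\label{eq:threshold}
\alpha\geq\sqrt{\frac{w_2}{w_3}}\;\max_{1\leq i\leq N}\,
\max\bigg\{\frac{|d_i|}{\rho_i},\sqrt{\frac{|d_i|}{V_2^i}}\bigg\}.
\end{equation}
\end{corollary}

The threshold does not involve the ratio $w_1/w_3$. As an example, take the
data of the first simulation in \cite{Aramyan}: equal weights, $V_1^i=2$,
$V_2^i=6$ and initial values $(2,1,0,3.5,4,3)$. Then \eqref{eq:threshold}
reads $\alpha\geq2.25$.

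\begin{remark}
From \eqref{eq:param} we get $s^2(q^2-4p)=a^2-4b=W/w_3^2$. The cases $W>0$,
$W=0$ and $W<0$ of \cite{Aramyan} are therefore the overdamped, critically
damped and underdamped regimes of the single equation \eqref{eq:osc}. For
positive weights, Corollary~\ref{cor} also shows that the unconstrained
equilibrium satisfies $\gamma_i^*(t)-t\to m$ for every $\alpha$. This corrects
the estimate $\gamma_i^0+O(1/\alpha)$ given for that limit in
\cite[(19)]{Aramyan}.
\end{remark}

\section{Conclusion and Future Work}
We reproved the existence, uniqueness and exponential convergence theorem of
\cite{Aramyan} in its ideal setting, with a positive effort weight and strict
margins on the bounds. For the discount rates constructed here and $w_2>0$,
the mean virtual time advances at unit rate, and every deviation from it is a
multiple of one solution of a damped oscillator. As in \cite{Aramyan}, the
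discount rate is chosen so that the unconstrained equilibrium is feasible.
Discount rates for which it is infeasible, time-varying networks and
path-following errors are not treated here, and are natural next questions.

\section{Appendix: Proof of Corollary~\ref{cor}}
\begin{IEEEproof}
The value of $\alpha$ in \eqref{eq:param} depends continuously on
$p\in(0,\sqrt b)$. It tends to $\infty$ as $p\to0$ and to $0$ as
$p\to\sqrt b$, so it takes every positive value. Proposition~\ref{prop}(i)
gives \eqref{eq:conv} and $\gamma_i^*\in\Aa_i^0$.

The last two steps in the proof of Theorem~\ref{thm} use only that the
strategy set of UAV $i$ is a convex subset of $\Aa_i^0$ containing
$\gamma_i^*$. They therefore apply to $\Aa_i^0$ itself, for every $\alpha>0$.

Finally, \eqref{eq:rel} gives $s>\alpha$ and $b=p(p+\alpha s)>p\alpha^2$.
Hence \eqref{eq:threshold} implies \eqref{eq:small}, and the proof of
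Theorem~\ref{thm} applies with this $p$.
\end{IEEEproof}

\begin{thebibliography}{9}
\bibitem{Kaminer}
I.~Kaminer, A.~M. Pascoal, E.~Xargay, N.~Hovakimyan, V.~Cichella, and
V.~Dobrokhodov, \emph{Time-Critical Cooperative Control of Autonomous Air
Vehicles}. Butterworth-Heinemann, 2017.

\bibitem{Aramyan}
M.~Aramyan, A.~Manucharyan, L.~Poghosyan, T.~Bakaryan, and N.~Hovakimyan,
``Game-theoretic coordination for time-critical missions of UAV systems,''
arXiv:2504.09022, 2025. Numbering refers to the revised version.

\bibitem{Poghosyan}
L.~Poghosyan, A.~Manucharyan, M.~Aramyan, N.~Hovakimyan, and T.~Bakaryan,
``Distributed MPC for coordinated path-following,'' arXiv:2603.24748, 2026.

\bibitem{Jond}
H.~B. Jond, ``Distributed differential graphical game for control of
double-integrator multi-agent systems with input delay,'' arXiv:2310.10392,
2023.

\bibitem{Kalman}
R.~E. Kalman, ``When is a linear control system optimal?'' \emph{Journal of
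Basic Engineering}, vol.~86, no.~1, pp.~51--60, 1964.

\bibitem{AM}
B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Control: Linear Quadratic
Methods}. Prentice-Hall, 1990.

\bibitem{Rosen}
J.~B. Rosen, ``Existence and uniqueness of equilibrium points for concave
$N$-person games,'' \emph{Econometrica}, vol.~33, no.~3, pp.~520--534, 1965.

\bibitem{CH}
D.~Carlson and A.~Haurie, ``A turnpike theory for infinite horizon open-loop
competitive processes,'' Les Cahiers du GERAD, G-94-17, 1994.
\end{thebibliography}

\end{document}
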